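\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=(\roman*)}

\begin{document}
\title{Non-summable tolerances in the non-monotone boosted DC algorithm: convergence and sharp conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-monotone boosted DC algorithm (nmBDCA) of Ferreira, Santos and Souza minimizes a difference of two non-differentiable convex functions, using a line search with tolerances $\nu_k$. Its cluster points are known to be critical when $\sum_k\nu_k<\infty$. For bounded iterates, we show that $\nu_k\to0$ suffices for all definable problems, for all problems in the plane, and for almost every linear perturbation of an arbitrary problem. In the last case the whole sequence converges, without differentiability or a Kurdyka--\L{}ojasiewicz assumption. The exceptional problems cannot be removed: in dimension $n\ge3$, every positive non-summable sequence of tolerances produces a non-critical cluster point on some coercive problem. We also treat tolerances that are only bounded by a small $\nu$. The residual is then eventually $O(\nu^{1/4})$ for definable problems and $O(1/\log(1/\nu))$ in the plane, and the iteration complexity improves from $O(\epsilon^{-2})$ to $O(\epsilon^{-1})$ and $O(\epsilon^{-2}/\log^2(1/\epsilon))$, respectively. Both planar bounds are sharp.
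\end{abstract}

\noindent\textbf{AMS subject classifications.} 90C26, 65K05, 49J52

\section{Introduction}

This paper concerns the DC problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\ \phi(x):=g(x)-h(x),
\end{equation}
where $g,h:\R^n\to\R$ are convex and neither is assumed differentiable. The basic method for \eqref{eq:P} is the DC algorithm (DCA); see \cite{TaoLe}. The boosted DCA \cite{AFV,AV} prolongs each DCA step $d^k$ by an Armijo search, which requires $g$ to be differentiable.

Ferreira, Santos and Souza \cite{FSS} removed that requirement by adding a tolerance $\nu_k>0$ to the Armijo test. They proved that all cluster points of the resulting method, nmBDCA, are critical if the tolerances are summable or are suitably tied to the progress of the method. They also obtained the bound $\min_{k<N}\|d^k\|=O(N^{-1/2})$. Convergence of the whole sequence was shown under the Kurdyka--\L{}ojasiewicz (K\L{}) property, when $\nabla g$ is locally Lipschitz and $\nu_k=o(\|d^k\|^2)$. A rule as simple as $\nu_k=1/(k+1)$ is not covered.

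Later, the subsequential analysis was extended to inexact subproblems in \cite{FMSS}. Full convergence under the K\L{} property is known for monotone boosted variants \cite{APT,LQZ}, and for descent schemes with the averaged and max-type non-monotone rules \cite{QZH,QGLL}. For non-summable tolerances, the closest work we know is that of Grapiglia and Sachs \cite{GS}, who bound the smallest gradient found by a line-search method on a smooth function. Such a bound concerns the best iterate and does not control every cluster point.

Our purpose is to determine when summability is needed in nmBDCA. We prove the following for bounded iterates.
\begin{enumerate}[label=(\alph*)]
\item The condition $\nu_k\to0$ makes all cluster points critical for every definable problem and for every problem with $n\le2$ (Corollary~\ref{cor:classes}). For arbitrary $g$, $h$ and $n$, it makes the whole sequence converge after almost any linear perturbation (Theorem~\ref{th:generic}).
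\item For $n\ge3$, a prescribed positive sequence $(\nu_k)$ guarantees critical cluster points on all problems \emph{if and only if} it is summable (Theorem~\ref{th:counter} and Corollary~\ref{cor:iff}). This holds for all values of the line-search parameters, with exact subproblems.
\item Small persistent tolerances give small residuals at all late iterations, together with improved complexity bounds (Theorem~\ref{th:quant}). The planar bounds are sharp (Theorem~\ref{th:plane}). For definable problems, the full convergence theorem of \cite{FSS} holds without differentiability.
\end{enumerate}
The order $N^{-1/2}$ is known to be optimal for DCA \cite{AKZ,GT}. This does not conflict with (c), since those examples do not stay in a fixed bounded set. Faster rates for subanalytic problems with a smooth first component appear in \cite{KW}. The sources of our techniques are indicated where they are used.

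Section~\ref{sec:pre} collects the known facts that we need. Section~\ref{sec:alg} recalls the algorithm and derives a dual descent inequality. The convergence and complexity results are in Section~\ref{sec:conv}, and the examples showing sharpness are in Section~\ref{sec:sharp}. Section~\ref{sec:end} closes with open questions.

\section{Preliminaries}\label{sec:pre}

We write $f^*$ for the convex conjugate of $f$ and $|A|$ for the Lebesgue measure of $A$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{proposition}[{\cite[Chapters 3--5]{Beck}}]\label{pr:conj}
Let $f:\R^n\to\R$ be strongly convex with modulus $\sigma>0$. Then $\partial f$ has closed graph and is bounded on bounded sets. The function $f^*$ is finite and continuously differentiable, with $1/\sigma$-Lipschitz gradient, and
\[
0\le f^*(w')-f^*(w)-\ip{\nabla f^*(w)}{w'-w}\le \|w'-w\|^2/(2\sigma).
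\]
The relations $w\in\partial f(x)$, $x=\nabla f^*(w)$ and $f(x)+f^*(w)=\ip wx$ are equivalent. They imply $f(y)\ge f(x)+\ip w{y-x}+\frac\sigma2\|y-x\|^2$ for all $y$.
\end{proposition}

\begin{definition}
A point $x$ is \emph{critical} for \eqref{eq:P} if $\partial g(x)\cap\partial h(x)\ne\emptyset$, and $\phi(x)$ is then a \emph{critical value}. The problem is \emph{definable} if the restrictions of $g$ and $h$ to all closed balls are definable in one o-minimal structure on the real field.
\end{definition}

Problems with semialgebraic, real analytic or subanalytic components are definable.

\begin{theorem}[\cite{Kurdyka,ABRS}]\label{th:KL}
Let $f$ be $C^1$ and definable near $\bar w$. There are a neighborhood $U$ of $\bar w$, a number $\eta>0$ and a non-increasing integrable function $\omega:(0,\eta)\to(0,\infty)$ such that, for $w\in U$ with $f(w)\ne f(\bar w)$,
\[
|f(w)-f(\bar w)|<\eta\qquad\text{and}\qquad \omega(|f(w)-f(\bar w)|)\,\|\nabla f(w)\|\ge1 .
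\]
\end{theorem}

Here $\omega$ is the sum of the derivatives of concave desingularizing functions for $f$ and $-f$.

\begin{theorem}[Sobolev inequality \cite{FF}]\label{th:sob}
If $\psi:\R^2\to\R$ is Lipschitz with compact support, then $2\sqrt\pi\,\|\psi\|_{L^2}\le\|\nabla\psi\|_{L^1}$.
\end{theorem}

\section{Non-monotone BDCA}\label{sec:alg}

As in \cite{FSS}, we assume throughout:
\begin{enumerate}[label=(\textbf{H\arabic*})]
\item $g$ and $h$ are strongly convex with modulus $\sigma>0$.
\end{enumerate}
This can always be arranged by adding $\frac\sigma2\|x\|^2$ to both components. The other standing assumption of \cite{FSS} is $\inf\phi>-\infty$. We do not need it, but all our examples satisfy it.

\subsection{The algorithm}

Fix $\lambda_{-1}>0$, $\rho>0$, $\zeta\in(0,1)$ and $x^0\in\R^n$. Iteration $k=0,1,\dots$ of nmBDCA is as follows.
\begin{enumerate}[label=\arabic*.]
\item Take $w^k\in\partial h(x^k)$, let $y^k$ minimize $g-\ip{w^k}{\cdot}$, and put $d^k:=y^k-x^k$. Stop if $d^k=0$.
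\item Take $\nu_k>0$. Let $\lambda_k$ be the first of the numbers $\lambda_{k-1},\zeta\lambda_{k-1},\zeta^2\lambda_{k-1},\dots$ for which
\begin{equation}\label{eq:ls}
\phi(y^k+\lambda_kd^k)\le\phi(y^k)-\rho\lambda_k^2\|d^k\|^2+\nu_k .
\end{equation}
\item Put $x^{k+1}:=y^k+\lambda_kd^k$.
\end{enumerate}
The search terminates because $\phi$ is continuous. Since $w^k\in\partial g(y^k)$, the point $x^k$ is critical if $d^k=0$. We therefore consider only infinite runs.

\subsection{A wider strategy for $\nu_k$}

We fix $\varsigma\in[0,1)$, put $\alpha:=(1-\varsigma)\sigma$, and consider tolerances with
\begin{equation}\label{eq:tol}
\nu_k\le\varsigma\sigma\|d^k\|^2+\mu_k,\qquad \mu_k\ge0 .
\end{equation}
We say that strategy \textbf{(S)} is used if \eqref{eq:tol} holds with $\mu_k\to0$. Each convergence result of \cite{FSS} has either $\nu_k\to0$, or $\nu_k\le\bar\delta\|d^k\|^2$ for large $k$ with $\bar\delta<\sigma$. Hence (S) includes all the cases treated there.

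Our analysis takes place on the dual objective of Toland \cite{Toland},
\[
D:=h^*-g^*,
\]
which is smooth by (H1) even when $g$ and $h$ are not. For its use in the convergence theory of DCA, see \cite{TaoLe,LHP}.

\begin{proposition}\label{pr:dual}
The critical values of \eqref{eq:P} are the values of $D$ at the zeros of $\nabla D$. Moreover, $\nabla D(w^k)=-d^k$, and the numbers $u_k:=D(w^k)+\frac\sigma2\|d^k\|^2$ satisfy
\begin{equation}\label{eq:desc}
\phi(y^k)\le u_k\le\phi(x^k),\qquad u_{k+1}\le\phi(x^{k+1})\le u_k-\alpha\|d^k\|^2+\mu_k .
\end{equation}
\end{proposition}

\begin{proof}
Given $w$, let $x=\nabla h^*(w)$ and $y=\nabla g^*(w)$. Then $\nabla D(w)=x-y$, and Proposition~\ref{pr:conj} gives
\begin{align*}
\phi(x)-D(w)&=g(x)-g(y)-\ip w{x-y}\ge\tfrac\sigma2\|x-y\|^2,\\
D(w)-\phi(y)&=h(y)-h(x)-\ip w{y-x}\ge\tfrac\sigma2\|x-y\|^2 .
\end{align*}
We have $x=y$ exactly when $w\in\partial g(x)\cap\partial h(x)$, and then $D(w)=\phi(x)$. This proves the first claim. For $w=w^k$ we get $\phi(y^k)+\sigma\|d^k\|^2\le u_k\le\phi(x^k)$. It remains to use $\phi(x^{k+1})\le\phi(y^k)+\nu_k$ and \eqref{eq:tol}.
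\end{proof}

\section{Convergence analysis: non-summable tolerances}\label{sec:conv}

If $(x^k)$ is bounded, then so are $(w^k)$, $(y^k)$ and $(u_k)$, by Proposition~\ref{pr:conj}.

\subsection{Asymptotic convergence analysis}

We begin with a level-crossing argument, of the kind familiar from stochastic approximation \cite{BHS}.

\begin{theorem}\label{th:sard}
Suppose that (S) is used and that the set of critical values has empty interior. Suppose also that $(x^k)$ is bounded, or that $\phi$ is coercive and $(x^k)$ has a cluster point. Then $d^k\to0$, the values $\phi(x^k)$ converge, and all cluster points of $(x^k)$ are critical. If each bounded set contains only finitely many critical points, then $(x^k)$ converges.
\end{theorem}

\begin{proof}
In both cases $\liminf u_k$ is finite by \eqref{eq:desc}. If $(u_k)$ does not converge, there is a non-critical value $t$ strictly between its lower and upper limits. Then $u_k\le t<u_{k+1}$ for infinitely many $k$. For those indices, \eqref{eq:desc} gives
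\[
\alpha\|d^k\|^2<\mu_k,\qquad t-\mu_k<u_k\le t,\qquad \phi(y^k)\le t .
\]
Along them, $\nabla D(w^k)\to0$ and $D(w^k)\to t$. Also $y^k$ stays bounded along them, and hence so does $w^k\in\partial g(y^k)$. A cluster point $\bar w$ satisfies $\nabla D(\bar w)=0$ and $D(\bar w)=t$, which contradicts Proposition~\ref{pr:dual}.

Thus $(u_k)$ converges. By \eqref{eq:desc}, $d^k\to0$ and $(\phi(x^k))$ converges, so $(x^k)$ is bounded in the coercive case too. Passing to the limit along subsequences in $w^k\in\partial h(x^k)\cap\partial g(x^k+d^k)$ shows that cluster points are critical. Finally, $\|x^{k+1}-x^k\|\le(1+\lambda_{-1})\|d^k\|\to0$, so the set of cluster points is connected. If it is finite, it is a single point.
\end{proof}

\subsection{Full convergence for almost every linear perturbation}

For $a\in\R^n$, let $(P_a)$ be problem \eqref{eq:P} with $g$ replaced by $g-\ip a\cdot$. Its critical points are the $x$ with $a\in\partial g(x)-\partial h(x)$. The next lemma is a form of the theorem of Ewald, Larman and Rogers \cite{ELR}, as developed for DC functions in \cite{PZ,FPR}. We give a direct proof of the form we need, adapting their covering argument.

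\begin{lemma}\label{le:generic}
For almost every $a$, problem $(P_a)$ has finitely many critical points in each bounded set.
\end{lemma}

\begin{proof}
It suffices to treat one closed ball $X$. Let $f=g+h$ and $F=f^*$. Let $P$ be the bounded set of all sums $v+w$ with $v\in\partial g(x)$, $w\in\partial h(x)$ and $x\in X$. For $0<\epsilon\le1$ and $p\in\R^n$, put
\[
B_p(u):=F(p+u)-F(p)-\ip{\nabla F(p)}u,\qquad M(p):=\{u: B_p(u)+B_p(-u)\le\epsilon^2\}.
\]
The function $B_p$ is convex, non-negative and zero at $0$. The set $M(p)$ is convex and symmetric, and contains the ball of radius $\sqrt{2\sigma}\,\epsilon$ about $0$. Since $F(q)\ge\|q\|-\max_{\|x\|\le1}f(x)$, these sets are bounded uniformly for $p\in P$ and $\epsilon\le1$.

\emph{Step 1: a covering of $P$.} Let $r=p+u/2$ with $u\in M(p)$, and write $B=B_p$. If $z\in M(r)$, convexity gives
\[
B(\tfrac z2)+B(-\tfrac z2)\le\tfrac12\big[B(\tfrac u2+z)+B(\tfrac u2-z)\big]+B(-\tfrac u2)\le\tfrac{\epsilon^2}2+B(\tfrac u2)+B(-\tfrac u2)\le\epsilon^2 .
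\]
If $z\in M(p)$, then
\[
B_r(\tfrac z2)+B_r(-\tfrac z2)\le B(\tfrac{u+z}2)+B(\tfrac{u-z}2)\le B(u)+\tfrac12[B(z)+B(-z)]\le\tfrac32\epsilon^2 .
\]
Hence $M(r)\subset2M(p)$ and $M(p)\subset3M(r)$.

Choose a maximal family of points $p_i\in P$ with pairwise disjoint sets $p_i+\frac17M(p_i)$. It is finite, and $\sum_i|M(p_i)|\le C$ independently of $\epsilon$. For $q\in P$, the set $q+\frac17M(q)$ meets some $p_i+\frac17M(p_i)$ at a point $r$. Then $M(q)\subset3M(r)\subset6M(p_i)$, and so $q\in p_i+M(p_i)$.

\emph{Step 2: variation within one set.} Let $p=v+w$ and $q=v'+w'$ be points of $P$ arising from $x$ and $x'$, and suppose $u:=q-p\in M(p)$. Since $x=\nabla F(p)$,
\[
\sigma\|x-x'\|^2\le f(x)-f(x')-\ip q{x-x'}=B_p(u)\le\epsilon^2 .
\]
Put $u_1=v'-v$ and $u_2=w'-w$, so that $u=u_1+u_2$. We have $F(s+t)\le g^*(s)+h^*(t)$ for all $s,t$, with equality at $(v,w)$ and at $(v',w')$. Thus $F(v'+w)+F(v+w')\le F(p)+F(q)$, that is, $B_p(u_1)+B_p(u_2)\le B_p(u)\le\epsilon^2$. By convexity,
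\[
B_p\big(\tfrac{u_1-u_2}4\big)+B_p\big(\tfrac{u_2-u_1}4\big)\le\tfrac12[B_p(u_1)+B_p(u_2)]+B_p(-\tfrac u2)\le\epsilon^2 .
\]
Therefore $v'-w'\in v-w+4M(p)$.

\emph{Step 3: counting.} Write $p_i=v_i+w_i$ as in the definition of $P$. Let $N_\epsilon(a)$ be the number of indices $i$ with $a\in v_i-w_i+4M(p_i)$. Then $\int N_\epsilon(a)\,da\le4^nC$. By Steps 1 and 2, the critical points of $(P_a)$ in $X$ lie in $N_\epsilon(a)$ balls of radius $\epsilon/\sqrt\sigma$. Their number is therefore at most $\liminf_{j\to\infty}N_{1/j}(a)$, which is finite for almost every $a$ by Fatou's lemma.
\end{proof}

\begin{theorem}\label{th:generic}
Let $g$ and $h$ satisfy (H1). For every $a\in\R^n$ outside a null set that depends only on $g$ and $h$, each bounded sequence generated by nmBDCA on $(P_a)$ with strategy (S) converges to a critical point of $(P_a)$.
\end{theorem}

\begin{proof}
For $a$ as in Lemma~\ref{le:generic}, the set of critical values is countable. Apply Theorem~\ref{th:sard}.
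\end{proof}

\subsection{Near-critical values}

Following the viewpoint of Yomdin \cite{Yomdin}, we now measure the set of near-critical values. For a closed ball $W$, put
\[
V(\epsilon):=\{D(w): w\in W,\ \|\nabla D(w)\|\le\epsilon\},
\]
and let $\cN(\epsilon)$ be the least number of closed intervals of length $\sigma\epsilon^2$ that cover $V(\epsilon)$. In the plane, $|V(0)|=0$ is known \cite{Bates,BKK}. We need a rate, which comes from the following lemma.

\begin{lemma}\label{le:pack}
Let $M\ge2$, and let $z_1,\dots,z_M\in\R^2$ satisfy $\|z_i-z_j\|^2\ge|i-j|$ for all $i,j$. Then the diameter $\Delta$ of these points is at least $c\sqrt M\log M$, with $c$ an absolute constant.
\end{lemma}

\begin{proof}
For $t\in\{1,\dots,M\}$ and integers $m\ge0$, define
\begin{gather*}
\delta(x):=\min_i\|x-z_i\|,\qquad Q_t(x):=\min_i\big(\|x-z_i\|^2+|i-t|/4\big),\\
E(t,m):=\{x:Q_t(x)<4^m\},\qquad q_m:=2^{-m}\min_t|E(t,m)|^{1/2}.
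\end{gather*}
The set $E(t,m)$ contains the open disc of radius $2^m$ about $z_t$, so $q_m\ge1$. Also $\delta<2^m$ on $E(t,m)$. We use three further facts.

First, $\|\nabla Q_t\|\le2\sqrt3\,\delta$ almost everywhere. Indeed, if $i$ attains $Q_t(x)$ and $j$ attains $\delta(x)$, then
\[
\|x-z_i\|^2\le\delta(x)^2+|i-j|/4\le\delta(x)^2+\tfrac12\big(\|x-z_i\|^2+\delta(x)^2\big).
\]
Second, a point belongs to $E(t,m)$ for at most $8\cdot4^m$ indices $t$. Indeed, if $i$ and $i'$ attain $Q_t(x)$ and $Q_{t'}(x)$, then
\[
|t-t'|\le|t-i|+2\|x-z_i\|^2+2\|x-z_{i'}\|^2+|i'-t'|\le4Q_t(x)+4Q_{t'}(x).
\]
Third, $E(t',l)\subset E(t,m)$ if $l<m$ and $|t-t'|\le4^m$, since $Q_t\le Q_{t'}+|t-t'|/4$.

For $l\ge1$, the function $\max\{4^l-Q_{t'},0\}$ is at least $3\cdot4^{l-1}$ on $E(t',l-1)$. Theorem~\ref{th:sob} and the first fact therefore give
\[
3\cdot8^{l-1}q_{l-1}\le\int_{E(t',l)}\delta .
\]
Let $4^m\le M$ and $1\le l<m$. Sum this inequality over $4^m$ consecutive indices $t'$ that include $t$. By the second and third facts,
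\[
\tfrac3{64}\,4^mq_{l-1}\le\int_{E(t,m)\cap\{\delta<2^l\}}2^{-l}\delta .
\]
Now sum over $l$. Since $\sum_{l:\,2^l>\delta}2^{-l}\delta\le2$, we obtain $q_m^2\ge\frac3{128}\sum_{l=0}^{m-2}q_l$. As $m(m-1)/2\ge(m+1)^2/9$ for $m\ge2$, induction yields $q_m\ge(m+1)/384$ whenever $4^m\le M$.

Take $m=\lfloor\log_4M\rfloor$. The set $E(t,m)$ lies in a disc of radius $\Delta+\sqrt M\le3\Delta$. Hence $3\sqrt\pi\,\Delta\ge2^m(m+1)/384$, which proves the lemma.
\end{proof}

\begin{proposition}\label{pr:cover}
Let $0<\epsilon\le1/2$.
\begin{enumerate}
\item If the problem is definable, then $\sum_{j\ge0}2^{-j}\cN(2^{-j})<\infty$, and $\cN(\epsilon)\le C/\epsilon$.
\item If $n\le2$, then $\cN(\epsilon)\le C(\epsilon\log(1/\epsilon))^{-2}$, where $C$ depends only on $\sigma$ and the diameter of $W$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $w$ in a bounded set, the suprema defining $g^*(w)$ and $h^*(w)$ are attained in a fixed ball. So $D$ is definable on balls. Cover the zeros of $\nabla D$ in $W$ by finitely many open neighborhoods from Theorem~\ref{th:KL}, with centers $\bar w_i$ and functions $\omega_i$. By compactness, they cover $\{w\in W:\|\nabla D(w)\|\le\epsilon\}$ for small $\epsilon$.

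Then $V(\epsilon)$ lies in the union of the closed intervals with centers $D(\bar w_i)$ and radii $r_i(\epsilon):=|\{t:\omega_i(t)\ge1/\epsilon\}|$. Thus $\cN(\epsilon)\le\sum_i\big(1+2r_i(\epsilon)/(\sigma\epsilon^2)\big)$. The series converges because
\[
\sum_{j\ge0}2^jr_i(2^{-j})=\int\sum_{j\ge0:\,2^j\le\omega_i(t)}2^j\,dt\le2\int\omega_i<\infty .
\]
The second claim follows, since $\cN(\epsilon)\le4\cN(\epsilon')$ for $\epsilon\le\epsilon'\le2\epsilon$.

(ii) Take a maximal family $t_1<\dots<t_M$ in $V(\epsilon)$ with gaps at least $\sigma\epsilon^2$. Then $\cN(\epsilon)\le2M$. Write $t_i=D(w_i)$ with $w_i\in W$ and $\|\nabla D(w_i)\|\le\epsilon$. By Proposition~\ref{pr:conj},
\[
\sigma\epsilon^2|i-j|\le|t_i-t_j|\le\epsilon\|w_i-w_j\|+\frac{\|w_i-w_j\|^2}{2\sigma}\le\frac{\sigma\epsilon^2}2+\frac{\|w_i-w_j\|^2}\sigma .
\]
Hence $\|w_i-w_j\|^2\ge\sigma^2\epsilon^2|i-j|/2$. If $M\ge1/\epsilon$, Lemma~\ref{le:pack} gives $M\log^2(1/\epsilon)\le M\log^2M\le C\epsilon^{-2}$. If $M<1/\epsilon$, the claimed bound is immediate.
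\end{proof}

\begin{corollary}\label{cor:classes}
Suppose that the problem is definable, or that $n\le2$, or that $g$ and $h$ are of class $C^n$. If (S) is used and $(x^k)$ is bounded or $\phi$ is coercive, then all cluster points of $(x^k)$ are critical.
\end{corollary}

\begin{proof}
In the first two cases, $|V(0)|\le\sigma\epsilon^2\cN(\epsilon)\to0$ for every ball $W$. So the critical values form a null set. In the third case this is Sard's theorem. Apply Theorem~\ref{th:sard}.
\end{proof}

\subsection{Iteration-complexity analysis}

The tolerances need not tend to zero in the next result.

\begin{theorem}\label{th:quant}
Let $(x^k)$ be bounded, let \eqref{eq:tol} hold, and let the closed ball $W$ contain $(w^k)$. Suppose that the problem is definable and put $T(\epsilon):=1/\epsilon$, or that $n\le2$ and put $T(\epsilon):=(\epsilon\log(1/\epsilon))^{-2}$. There is a constant $C$ with the following property. If $0<\epsilon\le1/2$ and $\mu_k\le\alpha\epsilon^2/2$ for all $k\ge k_0$, then
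\begin{enumerate}
\item $\limsup_k\|d^k\|\le C\epsilon\sqrt{T(\epsilon)}$;
\item $\|d^k\|\le\epsilon$ for some $k$ with $k_0\le k\le k_0+CT(\epsilon)$.
\end{enumerate}
The constant depends only on $g$, $h$, $\sigma$, $\varsigma$ and $W$. For $n\le2$ it depends only on $\sigma$, $\varsigma$, and bounds on the diameter of $W$ and on $\max_W\|\nabla D\|$. Moreover,
\begin{enumerate}[start=3]
\item if the problem is definable and $\mu_k=0$ for large $k$, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $(x^k)$ converges to a critical point.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $k\ge k_0$ and $u_{k+1}>u_k$, then \eqref{eq:desc} gives $\|d^k\|\le\epsilon$ and
\[
[u_k,u_{k+1}]\subset V(\epsilon)+[0,\sigma\epsilon^2].
\]
Every level strictly between $\liminf u_k$ and $\limsup u_k$ is crossed upwards infinitely often, so it belongs to the set on the right. Hence $\limsup u_k-\liminf u_k\le2\sigma\epsilon^2\cN(\epsilon)$. By \eqref{eq:desc},
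\[
\alpha\limsup_k\|d^k\|^2\le2\sigma\epsilon^2\cN(\epsilon)+\alpha\epsilon^2/2 .
\]
Now use Proposition~\ref{pr:cover} and $T(\epsilon)\ge1$.

(ii) Let $I$ be any set of consecutive indices on which $\mu_k\le\alpha\|d^k\|^2/2$. Then $u_k$ decreases on $I$. If $k\in I$ and $r/2<\|d^k\|\le r$, then $u_k-u_{k+1}\ge\alpha r^2/8$, and $u_k$ lies in one of $\cN(r)$ fixed intervals of length $3\sigma r^2/2$. Therefore
\begin{equation}\label{eq:count}
\#\{k\in I: r/2<\|d^k\|\le r\}\le(1+12\sigma/\alpha)\,\cN(r).
\end{equation}
Take for $I$ the longest block starting at $k_0$ on which $\|d^k\|>\epsilon$. Sum \eqref{eq:count} over the integer powers of two $r$ with $\epsilon\le r\le2\max_W\|\nabla D\|$. The terms with $r>1/2$ contribute a constant. The others contribute at most $CT(\epsilon)$, by Proposition~\ref{pr:cover}.

(iii) Now \eqref{eq:count} applies to a whole tail of the sequence. Multiply it by $r$ and sum over powers of two. Proposition~\ref{pr:cover}(i) gives $\sum_k\|d^k\|<\infty$. Since $\lambda_k\le\lambda_{-1}$, the sequence has finite length. Its limit is critical by Corollary~\ref{cor:classes}.
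\end{proof}

For small tolerances $\nu_k\le\nu$, take $\varsigma=0$ and $\epsilon^2=2\nu/\sigma$. Part (i) then gives the bounds $O(\nu^{1/4})$ and $O(1/\log(1/\nu))$ of the abstract. The exponent $1/4$ does not depend on the problem. Related estimates for subgradient methods with persistent errors are in \cite{BLMP}.

\section{Sharpness of the conditions}\label{sec:sharp}

\subsection{Problems with prescribed iterates}

The tolerance has no influence on the direction $d^k$, so a bad trajectory must be built into $g$ and $h$. We do this by interpolation with suprema of quadratics, as in \cite{THG}. Condition (R2) below is a directed version of the empty-lune condition of \cite{Toussaint}. In this section $\sigma$, $\rho$, $\zeta$ and $\lambda_{-1}$ are arbitrary but fixed, and $\tau:=1/(1+\lambda_{-1})$.

\begin{lemma}\label{le:real}
For each $\kappa\ge1$ there is $K>0$ with the following property. Let $(z^k)$ be a bounded sequence in $\R^n$ with $s^k:=z^{k+1}-z^k\ne0$. Let $(v_k)$ be real numbers, and suppose that for all $i,k$:
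\begin{enumerate}[label=\textup{(R\arabic*)}]
\item $|v_i-v_k|\le\kappa\|z^i-z^k\|^2$;
\item if $\|z^i-z^{k+1}\|<\|s^k\|$, then $\|z^i-z^k\|\ge\|s^k\|$ and $\|z^{i+1}-z^k\|\ge\|s^k\|$.
\end{enumerate}
Then there are $g,h$ satisfying (H1), with $\phi$ coercive, such that:
\begin{enumerate}
\item If $x^k=z^k$ and $\lambda_{k-1}=\lambda_{-1}$, a suitable $w^k\in\partial h(x^k)$ gives $d^k=\tau s^k$. If in addition
\begin{equation}\label{eq:accept}
\nu_k\ge K\|s^k\|^2\qquad\text{or}\qquad v_{k+1}-v_k\le-\|s^k\|^2/\kappa,
\end{equation}
then $\lambda_k=\lambda_{-1}$ and $x^{k+1}=z^{k+1}$.
\item Let $\bar z$ be in the closure of $\{z^k\}$, and suppose $s^i=s$ for all $z^i$ in a neighborhood of $\bar z$. Then $g$ and $h$ are differentiable at $\bar z$, and $\nabla\phi(\bar z)=-\sigma\tau s\ne0$.
\end{enumerate}
If $(z^k)$ is periodic, then $g$ and $h$ are semialgebraic.
\end{lemma}

\begin{proof}
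Put
\[
I_i(x):=\ip{x-z^i}{x-z^{i+1}}=\tfrac12\big(\|x-z^i\|^2+\|x-z^{i+1}\|^2-\|s^i\|^2\big).
\]
By (R2), each $z^k$ is at distance at least $\|s^i\|$ from one of $z^i,z^{i+1}$. Hence
\begin{equation}\label{eq:lune}
I_i(z^k)\ge\tfrac12\min\{\|z^k-z^i\|^2,\|z^k-z^{i+1}\|^2\}\ge0 .
\end{equation}
For $0\le\theta\le(1-\tau)/3$, consider the affine functions
\[
A_i^\theta(x):=\|x\|^2-(1-\theta)I_i(x)-\theta\|x-z^i\|^2=\|z^i\|^2+\ip{2z^i+(1-\theta)s^i}{x-z^i}.
\]
We claim that, for all $i,k$ and $0\le t\le\tau$,
\begin{equation}\label{eq:margin}
(A_k^\theta-A_i^\theta)(z^k+ts^k)\ge\theta(1-\tau)\|z^k-z^i\|^2 .
\end{equation}
The left side is affine in $t$, and so it equals
\[
(1-t)\big[(1-\theta)I_i(z^k)+\theta\|z^k-z^i\|^2\big]+t\big[(1-\theta)I_i(z^{k+1})+\theta(\|z^{k+1}-z^i\|^2-\|s^k\|^2)\big].
\]
If $\|z^{k+1}-z^i\|\ge\|s^k\|$, the claim follows from \eqref{eq:lune}. Otherwise (R2) and \eqref{eq:lune} give $I_i(z^k)\ge\|s^k\|^2/2$. This term absorbs $-t\theta\|s^k\|^2$, because $(1-t)(1-\theta)/2\ge(1-\tau)/3\ge\theta$. So \eqref{eq:margin} holds.

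Now fix
\[
\theta:=\frac{1-\tau}6,\quad c_0:=\frac{\theta(1-\tau)}2,\quad \eta:=\frac{c_0}\kappa,\quad \beta:=\max\Big\{\frac\sigma\theta,\frac{\kappa(\sigma+\rho)}\eta\Big\},\quad\theta':=\theta+\frac{\sigma\tau}\beta\le2\theta .
\]
Let $X$ be a closed ball whose interior contains the closure of $\{z^k\}$, and define
\[
h(x):=\tfrac\sigma2\|x\|^2+\beta\sup_iA_i^\theta(x),\qquad
g(x):=\tfrac\sigma2\|x\|^2+\beta\sup_i\big(A_i^{\theta'}(x)+\eta v_i\big)+\operatorname{dist}(x,X)^2 .
\]
Both suprema are finite, convex and globally Lipschitz. Thus (H1) holds and $\phi$ is coercive. If $(z^k)$ is periodic, so is $(v_k)$ by (R1), and the suprema are finite maxima.

(i) By \eqref{eq:margin} and (R1), in both suprema the $k$th function exceeds the $i$th by at least $c_0\|z^k-z^i\|^2$ on the segment from $z^k$ to $y:=z^k+\tau s^k$. Consequently
\begin{equation}\label{eq:wk}
w^k:=\sigma z^k+\beta\big(2z^k+(1-\theta)s^k\big)=\sigma y+\beta\big(2z^k+(1-\theta')s^k\big)\in\partial h(z^k)\cap\partial g(y).
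\end{equation}
So $y^k=y$ and $y^k+\lambda_{-1}d^k=z^{k+1}$. Moreover, $\phi(z^k)=\beta\eta v_k$ for every $k$, and $\phi(y)=\beta\eta v_k-\sigma\tau^2\|s^k\|^2$. Since $\tau\le1$ and $\lambda_{-1}\tau\le1$, the first trial passes \eqref{eq:ls} whenever
\[
\beta\eta(v_{k+1}-v_k)+(\sigma+\rho)\|s^k\|^2\le\nu_k .
\]
Either condition in \eqref{eq:accept} implies this, with $K:=\beta\eta\kappa+\sigma+\rho$.

(ii) Let $(\ell_i)$ be either family of affine functions, and choose indices with $z^{k_j}\to\bar z$, repetitions being allowed. By (R1) and the hypothesis on the increments, $\ell_{k_j}$ converges to an affine function $\ell\le\sup_i\ell_i$. In the limit, $\ell(\bar z)-\ell_i(\bar z)\ge c_0\|\bar z-z^i\|^2$ for all $i$. Also $\|\nabla\ell_i-\nabla\ell\|\le C\|\bar z-z^i\|$, because this difference of gradients equals $2(z^i-\bar z)$ for $z^i$ near $\bar z$ and is bounded otherwise. Hence
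\[
0\le\sup_i\ell_i(x)-\ell(x)\le\sup_{r\ge0}\big(Cr\|x-\bar z\|-c_0r^2\big)=O(\|x-\bar z\|^2).
\]
So both components are differentiable at $\bar z$, and $\nabla\phi(\bar z)=\beta(\theta-\theta')s=-\sigma\tau s$.
\end{proof}

\subsection{Summability is necessary for $n\ge3$}

Our iterates will repeatedly climb along a fractal arc in small steps and then fall back in two large ones. The arc is of the type introduced by Whitney \cite{Whitney}; for a use of this idea with the subgradient method, see \cite{RZ}. Put $\delta_m:=100^{-m}$ and $e_1:=(1,0,0)$.

\begin{lemma}\label{le:curve}
There is a curve $\gamma:[0,1]\to[-\frac18,\frac98]\times[-\frac18,\frac18]^2$ from $0$ to $e_1$ such that:
\begin{enumerate}
\item $c|t-t'|\le\|\gamma(t)-\gamma(t')\|^2\le C|t-t'|$ for all $t,t'$;
\item for all $m$ and $t$, at least two coordinates of $\gamma(t)$ are within $\delta_m/8$ of $\delta_m\Z$;
\item the first coordinate of $\gamma(t)$ is at least $\frac78\delta_1$ for $t\ge\frac13$, and at most $1-\frac78\delta_1$ for $t\le\frac23$.
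\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ consist of the first $165$ edges of a path that sweeps $\{0,\dots,12\}^2$ row by row from the origin. Start with the straight path from $0$ to $100e_1$ in $\Z^3$. For $i=20,22,\dots,78$, replace its edge from $ie_1$ to $(i+1)e_1$ by the following detour: follow $\{i\}\times\pi$, take one step $e_1$, and return along $\{i+1\}\times\pi$. The result is a self-avoiding path $G$ with $100+30\cdot330=10^4$ edges. Its detours lie in the box $[20,79]\times[0,12]^2$.

Let $\Gamma_0=[0,e_1]$. Obtain $\Gamma_{m+1}$ by replacing each edge of $\Gamma_m$ by a copy of $\delta_{m+1}G$, placed by a lattice isometry. In the box attached to an edge, the coordinate along the edge is at least $0.2\delta_m$ from $\delta_m\Z$, while the other two are within $0.12\delta_m$ of their values on the edge. So these boxes miss each other and the other edges. By induction, $\Gamma_m$ is a self-avoiding path in $\delta_m\Z^3$ with $\delta_m^{-2}$ edges.

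The constant-speed parametrizations of $\Gamma_m$ on $[0,1]$ converge uniformly to a curve $\gamma$. An edge $E$ of $\Gamma_m$ corresponds to a parameter interval of length $\delta_m^2$. On that interval, $\gamma$ stays within $0.12\sum_{l\ge m}\delta_l<\delta_m/8$ of $E$ in the maximum norm. This gives the stated range, (ii), and, with $m=1$, (iii).

If $|t-t'|\le\delta_m^2$, the corresponding edges can be taken equal or consecutive, so $\|\gamma(t)-\gamma(t')\|\le C\delta_m$. If $|t-t'|>2\delta_m^2$, they have no common vertex, so $\|\gamma(t)-\gamma(t')\|\ge\frac34\delta_m$. Taking the largest $m$ in the first case and the smallest in the second gives (i).
\end{proof}

\begin{theorem}\label{th:counter}
Let $n\ge3$, and let $(\nu_k)$ be any positive sequence with $\sum_k\nu_k=\infty$. There are $g,h$ satisfying (H1), with $\phi$ coercive, and a point $x^0$, such that the run of nmBDCA from $x^0$ is uniquely determined, is bounded, and has a cluster point that is not critical.
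\end{theorem}

\begin{proof}
We construct the data of Lemma~\ref{le:real} in $\R^3\subset\R^n$. Write $\{p,q\}$ for the point $(p,q,q)$, and put $\mathbf 1:=(1,1,1)$ and $o_j:=\delta_j/2$.

\emph{Step 1: disjoint curves.} For $j\ge2$, let $\mathcal C_j$ be the curve formed by the polygon
\[
b_j:=\{0,2-o_{j-1}\}\to\{-1+o_j,2-o_{j-1}\}\to\{-1+o_j,o_j\}\to\{o_j,o_j\},
\]
followed by the arc $\gamma+o_j\mathbf 1$, followed by the polygon
\[
\{1+o_j,o_j\}\to\{2-o_j,o_j\}\to\{2-o_j,2-o_j\}\to a_j:=\{1,2-o_j\}.
\]
Let $m_j:=\{\frac12,2-o_j\}$. Then $m_j-a_j=b_{j+1}-m_j=-e_1/2$, and each $m_j$ is at distance at least $\frac12$ from all the curves. We claim that
\begin{equation}\label{eq:sep}
\operatorname{dist}(\mathcal C_i,\mathcal C_j)\ge\delta_j/5\qquad(i>j).
\end{equation}
The initial polygons are nested, with gaps at least $o_j-o_i\ge0.495\delta_j$, and so are the final ones. The initial polygons are far from the final ones. The arcs are far from all sides of the polygons except those on the lines $\R e_1+o_l\mathbf 1$.

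It remains to compare $x+o_j\mathbf 1$ with $x'+o_i\mathbf 1$ for $x,x'\in\gamma([0,1])\cup\R e_1$. By Lemma~\ref{le:curve}(ii), some coordinate of $x-x'$ is within $\delta_j/4$ of $\delta_j\Z$. Since $o_j-o_i\in[0.495\delta_j,0.5\delta_j]$, the two points differ by at least $0.245\delta_j$ in that coordinate. This proves \eqref{eq:sep}.

\emph{Step 2: heights.} Put $v=0$ on the initial polygons, $v=1$ on the final polygons, $v(m_j)=\frac12$, and
\[
v(\gamma(t)+o_j\mathbf 1):=\min\{1,\max\{0,3t-1\}\}.
\]
By Lemma~\ref{le:curve}(iii), a point of a polygon is at distance at least $\delta_1/2$ from every point assigned a different value. The same is true of $m_j$. For $z=\gamma(t)+o_j\mathbf 1$ and $z'=\gamma(t')+o_i\mathbf 1$, inequality \eqref{eq:sep} gives $\|\gamma(t)-\gamma(t')\|\le6\|z-z'\|$. Together with Lemma~\ref{le:curve}(i), this shows that $v$ is well defined and that, for some $\kappa_0\ge1$,
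\begin{equation}\label{eq:v}
|v(z)-v(z')|\le\kappa_0\|z-z'\|^2
\end{equation}
throughout its domain. Let $K$ be the constant of Lemma~\ref{le:real} for $\kappa:=4\kappa_0$.

\emph{Step 3: a shortest chain.} Put $z^0=b_2$. Suppose the sequence has been built up to $z^{\bar k}=b_j$. Let $r_k:=\min\{\sqrt{\nu_k/K},\delta_j/100\}$, so that $\sum_kr_k^2=\infty$. A \emph{chain} consists of points $p_0=b_j,p_1,\dots,p_N=a_j$ of $\mathcal C_j$ and indices $\bar k\le k_1<\dots<k_N$ with $\|p_l-p_{l-1}\|<r_{k_l}$ for all $l$.

Chains exist. Indeed, $\mathcal C_j$ has a parametrization $\chi$ on $[0,1]$ with $\|\chi(t)-\chi(t')\|^2\le H|t-t'|$, and parameter increments $r_k^2/(2H)$ reach the endpoint in finitely many steps. Choose a chain with $N$ minimal. Its consecutive points are distinct, and
\begin{equation}\label{eq:short}
\|p_{l''}-p_{l'}\|\ge r_{k_l}>\|p_l-p_{l-1}\|\qquad\text{if } l'<l\le l''\text{ and }l''-l'\ge2 .
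\end{equation}
Otherwise, one step with index $k_l$ could replace all the steps between $p_{l'}$ and $p_{l''}$.

\emph{Step 4: the unused indices.} Let $f_l$ be the unit vector in the direction of $p_l-p_{l-1}$, and put $f_0=0$. By \eqref{eq:short}, $f_{l+1}\ne-f_l$. So, for $0\le l<N$, the vector $\hat f_l:=f_l+f_{l+1}$ has positive inner product with $f_{l+1}$, and also with $f_l$ if $l\ge1$.

With $k_0:=\bar k-1$, replace each $p_l$, $l<N$, by the group of points
\[
p_l+i\xi\hat f_l,\qquad 0\le i<k_{l+1}-k_l .
\]
Give all of them the height $v(p_l)$. Listed in order and followed by $p_N=a_j$, they form the points $z^{\bar k},\dots,z^{k_N+1}$, which we call \emph{pass} $j$. The step from group $l-1$ to group $l$ has index $k_l$. For small $\xi>0$ the following properties hold.
\begin{enumerate}[label=(\alph*)]
\item Every step of the pass satisfies $0<\|s^k\|<r_k$.
\item Within the pass, $\|z^{i'}-z^i\|\ge\|s^k\|$ whenever $i\le k<i'$.
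\item Each point of group $l$ is displaced from $p_l$ by less than $\delta_j/20$, and by less than a quarter of the distance from $p_l$ to any other point of the chain.
\item Points of the pass with second coordinate above $1$ have first coordinate outside $(0,1)$.
\end{enumerate}
Properties (a) and (c) follow by continuity. Property (b) is clear within a group, and follows from the strict inequality \eqref{eq:short} for non-consecutive groups. For groups $l-1$ and $l$, the vector $z^{i'}-z^i$ is $s^{k_l}$ plus non-negative multiples of $\hat f_{l-1}$ and $\hat f_l$ (the latter is absent if $l=N$). These vectors have positive inner product with $s^{k_l}$ for small $\xi$. So $\|z^{i'}-z^i\|\ge\|s^{k_l}\|$, which also exceeds the steps within the groups. Finally, (d) holds by continuity away from $a_j$ and $b_j$. The point $a_j$ is not moved, and $\hat f_0=-e_1$ at $b_j$.

After $a_j$ we append $m_j$ and $b_{j+1}$, with their heights, and continue with pass $j+1$. This defines a bounded sequence $(z^k)$ with heights $(v_k)$.

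\emph{Step 5: conclusion.} By (c) and \eqref{eq:sep}, the displacements reduce distances between different groups, or between a group and a point $m_j$, by at most one half. So \eqref{eq:v} gives (R1).

To check (R2), suppose $\|z^i-z^{k+1}\|<\|s^k\|$. First let $k$ be a step of pass $j$. Then $z^i$ belongs to that pass, and $i>k$ by (b). The point $z^{i+1}$ belongs to the pass or equals $m_j$. So (b) gives the conclusion of (R2).

Next let $s^k=-e_1/2$. If $z^{k+1}=m_j$, then (d) forces $z^i=m_{j'}$ and $z^{i+1}=b_{j'+1}$ for some $j'$. If $z^{k+1}=b_{j+1}$, then (d) and (a) force $z^i$ and $z^{i+1}$ to have non-positive first coordinate. In both cases, the first coordinates of $z^i$ and $z^{i+1}$ are at most that of $z^{k+1}$. So both points are at distance at least $\frac12$ from $z^k$, and (R2) holds.

Steps within passes satisfy the first condition in \eqref{eq:accept}, and the steps $-e_1/2$ satisfy the second. By Lemma~\ref{le:real}(i), $(z^k)$ is a run of nmBDCA. Each $z^k$ is at positive distance from the set of the other iterates. By Lemma~\ref{le:real}(ii), $h$ is differentiable there, so the run is unique. Finally, $m_j\to\bar z:=(\frac12,2,2)$, and all iterates near $\bar z$ have increment $-e_1/2$. By Lemma~\ref{le:real}(ii), $\bar z$ is not critical.
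\end{proof}

\subsection{The planar bounds are attained}

\begin{theorem}\label{th:plane}
Let $n=2$. There is $c>0$ such that the following hold for all sufficiently small $\nu,\epsilon>0$.
\begin{enumerate}
\item Some coercive semialgebraic problem has, for all tolerances $\nu_k\ge\nu$, a periodic run that contains no critical point and satisfies $\limsup_k\|d^k\|\ge c/\log(1/\nu)$.
\item Some coercive semialgebraic problem has, for all tolerances, a run with $\|d^k\|>\epsilon$ for $0\le k<c(\epsilon\log(1/\epsilon))^{-2}$.
\end{enumerate}
The iterates concerned lie in $[-1,1]^2$. Their $w^k$ lie in a fixed ball, on which $\|\nabla D\|$ is bounded independently of $\nu$ and $\epsilon$.
\end{theorem}

\begin{proof}
We use a Hilbert curve with gaps. Put $R_m:=m2^m$, so that $R_m=2R_{m-1}+2^m$. We define a lattice path $\Pi_m$ in $[0,R_m]^2$ from $(0,0)$ to $(R_m,0)$. The path $\Pi_0$ is a single point. With $R=R_m$ and $R'=R_{m-1}$, place four congruent copies of $\Pi_{m-1}$ in the corner squares of side $R'$, with endpoints
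\begin{gather*}
(0,0)\to(0,R'),\qquad(0,R-R')\to(R',R-R'),\\
(R-R',R-R')\to(R,R-R'),\qquad(R,R')\to(R,0).
\end{gather*}
Join them in this order by three straight links of length $2^m$. The resulting path $\Pi_m$ has $N_m=3(4^m-2^m)$ unit edges. Its vertices $z^0,\dots,z^{N_m}$ satisfy
\begin{equation}\label{eq:hilb}
|i-k|\le3\|z^i-z^k\|^2 .
\end{equation}
We prove this by induction. It is immediate for points at distance at least $2^m$, in one copy, or on one link. Otherwise the points lie in a link and an adjacent copy, or in two consecutive links. Split the path between them at the ends of the links. The two or three displacement vectors obtained have pairwise non-negative inner products, so their inequalities add up to \eqref{eq:hilb}.

Close the path as follows. Go by unit steps from $(R,0)$ to $(R,-2^m)$ and on to $(2^m,-2^m)$. Take one long step to $(0,-2^m)$, and return to the origin by unit steps. Extend the sequence periodically. Put $v_k=k$ on $\Pi_m$, keep the value $N_m$ until the long step, and use the value $0$ after it.

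Two points with different heights and at distance less than $2^m$ either both lie on $\Pi_m$, or one lies on $\Pi_m$ and the other on an added vertical side. In the second case, moving the latter point to the top of its side keeps its height and does not increase the distance. So \eqref{eq:hilb} and $N_m\le3\cdot4^m$ give (R1) with $\kappa=3$. Condition (R2) holds for unit steps, because the cycle consists of distinct lattice points. It holds for the long step, because the points within distance less than $2^m$ of $(0,-2^m)$, and their successors, have first coordinate $0$.

Divide the points by $R$ and the heights by $R^2$, and apply Lemma~\ref{le:real}. The long step satisfies the second condition in \eqref{eq:accept}. The other steps satisfy the first if $\nu\ge K/R_m^2$. The least such $m$ is $O(\log(1/\nu))$, and the long step has $\|d^k\|=\tau/m$. No point of the cycle is critical, by Lemma~\ref{le:real}(ii). This proves (i).

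For (ii), change the sign of the heights. The first $N_m$ steps then satisfy the second condition in \eqref{eq:accept} and have $\|d^k\|=\tau/R_m$. Take the largest $m$ with $\tau/R_m>\epsilon$. Then $N_m\ge4^m\ge c(\epsilon\log(1/\epsilon))^{-2}$.

The uniform bounds follow from \eqref{eq:wk}, from $\nabla D(w^0)=-d^0$, and from the Lipschitz continuity of $\nabla D$.
\end{proof}

Call a prescribed positive sequence $(\nu_k)$ \emph{admissible} for a class of problems if, on each problem of the class, all cluster points of every bounded run are critical.

\begin{corollary}\label{cor:iff}
\begin{enumerate}
\item For $n\ge3$, a sequence is admissible for all problems satisfying (H1) if and only if $\sum_k\nu_k<\infty$.
\item A non-increasing sequence is admissible for all problems in $\R^2$ if and only if $\nu_k\to0$. The same criterion holds for the definable problems in $\R^n$, for each $n\ge2$.
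\end{enumerate}
\end{corollary}

\begin{proof}
In (i), sufficiency is the theorem of \cite{FSS}; it also follows by summing \eqref{eq:desc}. Necessity is Theorem~\ref{th:counter}. In (ii), sufficiency is Corollary~\ref{cor:classes}. Necessity follows from Theorem~\ref{th:plane}(i), whose cycle may be placed in $\R^n$.
\end{proof}

\section{Conclusions}\label{sec:end}

In dimension at least three, summability is the exact condition on prescribed tolerances that guarantees critical cluster points for nmBDCA on all DC problems. The problems that require it are exceptional. For bounded iterates, vanishing tolerances suffice on definable and planar problems, and they give convergence of the whole sequence after almost any linear perturbation of an arbitrary problem.

Two questions remain open here. We do not know whether the exponent $1/4$ for persistent tolerances is optimal for a fixed definable problem. Also, the components in Theorem~\ref{th:counter} are non-smooth, and we have not determined the admissible sequences when both components have Lipschitz gradients.

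\end{document}
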